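# COMPOSITIONS OF LEGENDRE MAPS OF THE PLANE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Rockafellar **(9)** determined the convex functions whose gradients map $R^n$ homeomorphically onto itself, and showed that the inverse of such a gradient is another one. These maps are not closed under composition, and one would like to know what group they generate. Here that group is determined for the plane. An orientation-preserving homeomorphism belongs to it if and only if the angles through which it turns chords are bounded. No differentiability is assumed, the factorization is exact, and the least number of factors is found up to a constant multiple.

The linear case is due to Ballantine **(2)**: every matrix with positive determinant is a product of five positive definite matrices. Abdelgalil and Georgiou **(1)** have used the Nash–Moser theorem to factor smooth diffeomorphisms of a compact manifold, isotopic to the identity, into finitely many optimal transport maps. A parallel question is Problem 20 of the Scottish Book **(7)**. There Ulam asked whether compositions of maps that change one coordinate at a time approximate every homeomorphism of the plane. Eggleston **(3)** showed that they do not, if the approximation is to be uniform on the whole plane. Our criterion also identifies Ulam's compositions.

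That unbounded spiralling is an obstruction is elementary. The content of this paper is that there is no other obstruction, either at infinity or at arbitrarily small scales. A discrete analogue is Wiest's theorem **(11)** that the Garside length of a braid can be read from winding numbers.

**2. Statement of results.** We identify $R^2$ with the complex plane, $z=x+iy$. *Smooth* means $C^\infty$, and $C$ stands for absolute constants, not always the same.

A *Legendre map* is a homeomorphism of $R^2$ onto itself which is the gradient of a convex function $h$. By (**9**, Theorems 1 and 3), the functions $h$ in question are those which are differentiable, strictly convex and superlinear. Moreover, $(\nabla h)^{-1}=\nabla h^*$ is again a Legendre map. We call a Legendre map *smooth* if it is a smooth diffeomorphism.

A homeomorphism of the form $(t(x,y),y)$, with $t$ increasing in $x$, is *horizontal*. *Vertical* maps are defined likewise, and a map of either kind is *triangular*.

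Let $f$ be an orientation-preserving homeomorphism of $R^2$. On the pairs $z\ne w$ there is a continuous function

$$\theta_f(z,w)=\arg\frac{f(z)-f(w)}{z-w},$$

unique up to a multiple of $2\pi$. The *twist* of $f$ is $\omega(f)=\sup\theta_f-\inf\theta_f$. Clearly

$$\omega(fg)\le\omega(f)+\omega(g),\qquad \omega(f^{-1})=\omega(f). \tag{2.1}$$

For a Legendre map the quotient has positive real part, so $\omega\le\pi$. For a triangular map it is never a negative number, so $\omega\le2\pi$.

THEOREM 1. *For an orientation-preserving homeomorphism $f$ of $R^2$ the following are equivalent:*

(a) *$f$ is a finite composition of Legendre maps;*

(b) *$f$ is a finite composition of triangular maps;*

(c) *$\omega(f)<\infty$.*

*The least number of factors in* (a) *lies between $\omega(f)/\pi$ and $C(\omega(f)+1)$.*

For a diffeomorphism the criterion involves only the Jacobian matrix. Let $\rho_f=\arg(\partial f/\partial z)$ be a continuous choice of the angle of rotation in the polar decomposition of $Df$, and put $r(f)=\sup\rho_f-\inf\rho_f$. As a chord shrinks to $z$ in the direction $v$, $\theta_f$ tends to the angle $\theta_f(z;v)$ through which $Df(z)$ turns $v$. This angle is within $\pi/2$ of $\rho_f(z)$, and equals it for some $v$. Thus $r(f)\le\omega(f)$.

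THEOREM 2. *An orientation-preserving smooth diffeomorphism $f$ of $R^2$ is a finite composition of Legendre maps if and only if $r(f)<\infty$. It is then a composition of at most $C(r(f)+1)$ smooth Legendre maps.*

In the following two cases the lower bound in Theorem 1 is exact up to an additive constant.

THEOREM 3. *An orientation-preserving smooth diffeomorphism $f$ of $R^2$ which is linear outside a compact set is a composition of at most $\omega(f)/\pi+C$ smooth Legendre maps. Every orientation-preserving homeomorphism $f$ of finite twist is a locally uniform limit of compositions of at most $\omega(f)/\pi+C$ Legendre maps, and no number smaller than $\omega(f)/\pi$ will do.*

Triangular maps are reduced to Legendre maps in §3. Theorems 2 and 3 are proved in §4, and Theorem 1 in §5.

**3. Proofs: triangular maps.** We begin with three remarks, each of which also holds for smooth maps.

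(i) A homeomorphism which is locally the gradient of a convex function is a Legendre map. Hence Legendre maps with disjoint, locally finite supports can be performed simultaneously. The Legendre maps include the *separable* homeomorphisms $(\alpha(x),\beta(y))$ with $\alpha,\beta$ increasing, and the *radial* ones $\alpha(|z|)z/|z|$ with $\alpha\ge 0$. Conjugation by a similarity preserves the class.

(ii) A Legendre map $\nabla h$ agrees on any given disc with one of compact support. To see this, take a strictly convex radial function which is below $h$ on the disc, above $h$ on a larger circle, and equal to $|z|^2/2+\text{const}$ far away. Inside that circle replace it by its regularized maximum with $h$.

(iii) If a map with compact support in an open disc is a composition of $m$ compactly supported Legendre maps, it is a composition of $m+2$ Legendre maps supported in that disc. Indeed, we may conjugate it by a radial map of the disc which is a strong homothetic contraction on its support.

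LEMMA 1. *Every triangular map is a composition of at most $C$ Legendre maps. They can be taken smooth if the map is a smooth diffeomorphism.*

*Proof.* Let $\tau=(x+v(x,y),y)$ be horizontal.

*First case: $v$ has compact support, and $x\mapsto\|v(x,\cdot)\|_{C^2}$ is square integrable.* We shall obtain 24 factors of compact support.

Suppose at first that $\int v\,dx=0$ for every $y$. Then $k=\int_{-\infty}^x v$ has compact support. Take $M>2\sup|k_{yy}|$ and put

$$h(x,Y)=\max_y\{x^2/2+k(x,y)-My^2/2+Yy\},\qquad Q(x,y)=(x,My-k_y).$$

The function $h$ is convex and differentiable, and $\nabla h\circ Q=\tau$. Thus $\nabla h$ is a Legendre map, and $Q^{-1}=(x,h_Y)$. Let

$$g=4Mh-Y^2/2+\kappa(x),\qquad \kappa''=1+3b,$$

where $b(x)\ge\sup_y v_y^2$ is locally integrable, and constant in the smooth case. When $v$ is of class $C^2$, the Hessian form of $h$ is

$$(1+v_x)\xi^2+(v_y\xi+\eta)^2/(M-k_{yy}).$$

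That of $g$ is therefore at least $\xi^2+\eta^2/3$. Mollifying $v$ and $b$ in $x$, we see that $g$ is strongly convex in general. Now

$$\nabla(g^*+Y^2/2)\circ\nabla g=(x,\,Y+g_Y)=(x,\,4Mh_Y).$$

So $Q^{-1}$ is a composition of three Legendre maps, and $\tau$ of four.

The same formulas with $k=0$, and the same $M$ and $\kappa$, factor the identity. Corresponding factors agree outside a compact set. By (ii), cut them off in the same way very far out. The two compositions become $E\tau$ and $E$ for some $E$. Hence eight compactly supported factors suffice for $\tau$.

In general let $m(y)=\int v\,dx$. Choose $p,q\in C_c^\infty(1,2)$ with zero integrals, $|p'|<1$, and $\int q(x+p(x))\,dx=1$. Let $\chi$ be a cut-off function equal to 1 on the support of $m$. For large $L$,

$$\sigma_1=(x+\chi(y)Lp(x/L),\,y),\qquad \sigma_2=(x-m(y)L^{-1}q(x/L),\,y)$$

are horizontal maps with supports disjoint from that of $\tau$. Each of $\sigma_1$, $\sigma_2$, $\tau\sigma_2\sigma_1$ has mean displacement zero on every horizontal line. This gives 24 factors for $\tau$.

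*Second case: $v$ has compact support.* The argument is modelled on the category proof of Kolmogorov's superposition theorem **(4)**. Let $G$ be the Polish group of horizontal maps supported in $S=[0,1]^2$.

Consider pairs of horizontal homeomorphisms $T_\nu=(\beta(x)+v_\nu(x,y),y)$, $\nu=1,2$, of $S$, where $v_\nu=0$ on $\partial S$. Topologize them by the uniform norms of $\beta,v_1,v_2$ and the norms of $v_1,v_2$ in $L^2(dx;C^2)$. Call a pair *smooth* if the $T_\nu$ are smooth diffeomorphisms and the $v_\nu$ vanish near $\partial S$. The closure $X$ of the smooth pairs in the space of all pairs is Polish, since strict monotonicity is a $G_\delta$ condition.

Extend both $T_\nu$ above and below $S$ by the same interpolation, smooth in $y$, between $\beta$ and the identity. The first case then shows that $U=T_2T_1^{-1}\in G$ is a composition of 48 compactly supported Legendre maps. Let $\Pi:X^3\to G$ send three pairs to $U_3U_2U_1$. We claim that *for every non-empty open $V\subset X^3$, the closure of $\Pi(V)$ has an interior point.*

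Take a smooth triple in $V$, and put $P_j=U_{j-1}\cdots U_1$. For the $j$th pair choose a fine partition of $[0,1]$. Let $O_j$ be the complement in $S$ of the curves $P_j^{-1}T_1(\{s\}\times[0,1])$, where $s$ runs over the interior partition points. A smooth map $S\to R^3$ has image of measure zero, so for generic partitions the three sets $O_j$ cover $S$.

Choose $\tfrac12$-Lipschitz functions $d_j\ge0$ with support in $O_j$ and $\max_j d_j>0$. Given $c\in G$, let $\Gamma_j\in G$ be obtained by truncating its displacement at $\pm\max(d_1,\dots,d_j)$, and let $\Gamma_0=\mathrm{id}$. If $c$ is near the identity, then $c=c_3c_2c_1$, where $c_j=\Gamma_j\Gamma_{j-1}^{-1}$ is supported in $O_j$. After an arbitrarily small change of $c$, each $c_j$ is a smooth diffeomorphism, equal to the identity near $\partial S$.

Put $e_j=T_1^{-1}P_jc_jP_j^{-1}T_1$. The projection $J$ of its support on the $x$-axis misses the partition points. Replace the $j$th pair by $(T_1B,\,T_2e_jB)$. Here $B=(\gamma(x),y)$, and $\gamma$ is a diffeomorphism which fixes the partition points and gives $\gamma^{-1}(J)$ very small measure. Off $\gamma^{-1}(J)$ the change is bounded, in $C^2$ as a function of $y$, by a fixed multiple of the mesh. On that set it is as small as we please in $L^2(dx;C^2)$. The uniform change is also of the order of the mesh. So the new triple lies in $V$. Its image is $U_3U_2U_1c$, and the claim follows.

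By Baire's theorem the analytic set $\Pi(X^3)$ is not meagre. Analytic sets have the Baire property, so by Pettis's theorem (**5**, 9.9) the set $\Pi(X^3)^{-1}\Pi(X^3)$ is a neighbourhood of the identity. A homothety and a translation conjugate $\tau$ into this neighbourhood.

*General case.* Multiplying $v$ by a suitable function of $y$, we write $\tau$ as a composition of two horizontal maps, each supported in a locally finite union of disjoint strips $R\times I_j$, $j\in Z$. Suppose $\tau$ is of this kind.

Choose points $s_k$, $k\ne0$, tending so rapidly to $\pm\infty$ that there are disjoint, locally finite intervals $J_k$, the interior of $J_k$ containing $s_k$ and $s_k+v(s_k,y)$ for $y\in I_j$, $|j|\le|k|$. For these $j$ and $k$, interpolate along horizontal lines to get a horizontal map supported in $J_k\times I_j$ and equal to $\tau$ near $\{s_k\}\times I_j$. Let $a$ be the product of all these maps.

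Each of $a$ and $a^{-1}\tau$ is supported in disjoint rectangles. Their horizontal sides belong to one locally finite family of disjoint intervals, apart from at most one longer side in each strip, which spans finitely many of them. Conjugate by a separable diffeomorphism which gives these intervals and the gaps between them length 1, and makes the strips thin and far apart. The rectangles then lie in disjoint, locally finite discs. Now apply the preceding cases with (iii) and (i). ∎

**4. Proofs: diffeomorphisms.** We shall use the fact that $\rho_{fg}$ is within $\pi/2$ of $\rho_f\circ g+\rho_g$, and that $\rho_{f^{-1}}=-\rho_f\circ f^{-1}$. The next lemma is essentially Smale's argument **(10)**.

LEMMA 2. *Let $\psi$ be a smooth real function, constant outside a compact set, and let $\varepsilon>0$. There is a smooth function $u$ without critical points, linear outside a compact set, with $|\arg\nabla u-\psi|<\varepsilon$. If $\psi$ has the same constant value near $0$, then $u$ can be taken equal to one linear function of unit gradient near both $0$ and $\infty$.*

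*Proof.* We may suppose that the constant is $\pi/2$. The field $e^{i(\psi-\pi/2)}$ equals 1 outside a square and has no zeros. By the Poincaré–Bendixson theorem, each orbit comes from the far left and goes to the far right. Let $u$ be the initial height of the orbit. In the second case, compose $u$ with a compactly supported diffeomorphism of $R$ so that $u=y$ near $0$. Far to the left and right, $u$ is a compactly supported diffeomorphism of $y$. Interpolate linearly from these to $y$, very slowly in $x$. ∎

Let $f=(f^1,f^2)$ be an orientation-preserving diffeomorphism, linear outside a compact set. The oscillation of $\arg\nabla f^1$ is at most $r(f)+\pi$. Hence for some $k\le r(f)/\pi+3$ there is a constant $\psi_1$ with

$$0<\psi_k-\psi_1<(k-1)\pi,\qquad \psi_k=\arg\nabla f^1 .$$

Interpolate $\psi_j$ linearly in $j$, and take $u_j$ from Lemma 2 for $1<j<k$. Let $(u_0,u_1)$ be the rotation with $\arg\nabla u_1=\psi_1$, and let $(u_k,u_{k+1})=f$. For small $\varepsilon$, each $(u_j,u_{j+1})$ has positive Jacobian and is linear at infinity, so it is a diffeomorphism. Consecutive maps $i^j(u_j+iu_{j+1})$ differ by a triangular map. We have proved:

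(A) *Up to a rotation on each side, $f$ is a composition of at most $r(f)/\pi+3$ triangular diffeomorphisms, each linear outside a compact set.*

Let $\mathcal A(K)$ be the set of diffeomorphisms with $|\rho_f|\le K$ which are the identity near $0$ and $\infty$, with $\rho_f=0$ in both places. For these take $(u_0,u_1)=(x,y)$, let $k$ be a multiple of 4, and put

$$\psi_j=\frac{j\pi}2+\frac{j-1}{k-1}\arg\nabla f^1 ,$$

where the argument vanishes at infinity. The second part of Lemma 2 gives:

(B) *Every $f\in\mathcal A(K)$ is a composition of at most $C(K+1)$ alternately horizontal and vertical diffeomorphisms, with compact supports not containing $0$.*

LEMMA 3. *Let $g$ be an orientation-preserving smooth embedding of a neighbourhood of the unit circle, taking the circle to a positively oriented curve. Suppose $\alpha\le\rho_g\le\beta$ on the circle. Then $g$ agrees near the circle with a diffeomorphism of $R^2$ which has the form $\lambda z$ near $\infty$ and satisfies $\alpha-C\le\rho\le\beta+C$.*

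*Proof.* Let $\varphi$ map the disc conformally onto the inside of the curve, with $\varphi(1)=g(1)$. It is a diffeomorphism up to the boundary **(8)**. In logarithmic polar coordinates write $\varphi^{-1}g$ as $(s,t)\mapsto(S,T)$. At $s=0$ we have $S=0$ and $|T-t|<2\pi$, and the Jacobian matrix is triangular with positive diagonal.

Interpolate linearly from this map to $(s,T(0,t))$ in a thin collar, using a cut-off function $\chi(s)$ with $s\chi'(s)$ small. Further in, interpolate to $(s,t)$. The result is a diffeomorphism $e$ of the disc, equal to the identity near $0$, with $\partial T/\partial t>0$ and $|T-t|\le C$. Hence $|\rho_e|\le C$.

The harmonic function $\arg\varphi'$ therefore lies in $[\alpha-C,\beta+C]$ on the circle, and so throughout the disc. Use $\varphi e$ on the disc. The exterior is treated in the same way. There $\varphi=\lambda z+O(1)$, and the bounded term can be cut off far away. ∎

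*Proof of Theorem 2.* Necessity follows from (2.1) and $r\le\omega$. Suppose $r(f)<\infty$. After composition with an affine map and a compactly supported $C^1$-small diffeomorphism, $f$ is the identity near $0$. Both corrections are compositions of at most $C$ triangular diffeomorphisms. We may thus assume that $\rho_f=0$ near $0$ and $|\rho_f|\le K$, where $K\le r(f)+C$.

We split $f$ along annuli, as in **(6)**, but with control of $\rho$. By Lemma 3, $f$ agrees near any closed disc $B_j$ about $0$ with some $f_j\in\mathcal A(K+C)$. To pass from $\lambda z$ to $z$ one uses $\lambda^{\chi(\log|z|)}z$, where $\chi$ decreases slowly from 1 to 0 and $\arg\lambda$ is the value of $\rho$ at infinity.

Choose the discs inductively, with radii tending to infinity. Let $B_j'$ be a disc containing $B_j$ and the support of $f_j$, and let the interior of $B_{j+1}$ contain $B_j'\cup f^{-1}(B_j')$. Then $e_j=f_{j-1}^{-1}f_j$ is supported in $B_j'\setminus B_{j-1}$. It equals $f$ near $\partial B_j$, with the same value of $\rho$.

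The $e_j$ with $j$ even have disjoint supports; let $a$ be their product. Then $b=a^{-1}f$ is the identity, with $\rho_b=0$, near $0$ and near $\partial B_j$ for even $j$. So each of $a,b$ is a product of members of $\mathcal A(CK+C)$ supported in disjoint closed annuli.

Apply (B) to each member. The supports of the factors may overlap. We therefore conjugate by a radial diffeomorphism which is a homothety on each annulus, with ratios growing so fast that the rescaled supports belonging to different annuli are disjoint and locally finite. The factors can now be performed simultaneously. Thus $f$ is a composition of four radial maps and at most $C(K+1)$ triangular diffeomorphisms, and Lemma 1 applies. ∎

LEMMA 4. *Let $f$ be an orientation-preserving homeomorphism with $\alpha\le\theta_f\le\beta$. Let $O$ be the plane or an open set with smooth boundary, and let $\varepsilon$ be a positive continuous function on $R^2$. There is a homeomorphism $g$, with $|g-f|<\varepsilon$ and $g=f$ off $O$, which is a smooth diffeomorphism on $O$ and satisfies*

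$$\alpha-C\le\theta_g(z;v)\le\beta+C\qquad(z\in O).$$

*Here $\theta_g$ is the branch close to $\theta_f$.*

*Proof.* Tile $O$, locally finitely, by very small dyadic squares. Their corners cut their sides into *edges*. Make each edge $e$ the diagonal of a thin rhombus $E$, the rhombi meeting only at vertices. Let $\varphi$ map the unit disc conformally onto the interior of $f(E)$. It extends to a homeomorphism of the closures **(8)**, and we let $\pm1$ correspond to the ends of $e$.

Put $\psi=f^{-1}\varphi$, and normalize $\theta_\psi(-1,1)=\arg e$. The disc and $E$ are convex. Hence for each boundary point $w$, the function $\theta_\psi(\cdot,w)$ oscillates by at most $2\pi$. Since $\theta_\psi$ is symmetric, it is within $4\pi$ of $\arg e$ whenever $|w|=1$. For such $w$ we get

$$\alpha-4\pi\le\theta_\varphi(z,w)-\arg e\le\beta+4\pi .$$

For $|z|<1$ the function $\theta_\varphi(z,\cdot)$ is harmonic in the disc and continuous on its closure. So the same bounds hold at $w=z$, that is, for $\arg\varphi'(z)$.

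Let $g_0$ map each edge onto its arc $\varphi([-1,1])$. This is the restriction of a homeomorphism obtained from $f$ by isotopies within the rhombi. Hence $\theta_{g_0}=\theta_f$ on pairs of vertices, and $g_0$ turns the tangents to the edges through angles in $[\alpha-4\pi,\beta+4\pi]$.

About the image of each vertex take a very small round disc, transverse to the arcs. Cut each arc at its last exit from the initial disc and its next entry into the terminal disc. The cut ends lie on each circle in the cyclic order of the edges. Join them smoothly to the centre by disjoint arcs, transverse to the concentric circles, which make at most two turns and end as segments parallel to the corresponding edges.

We obtain an embedding $g$ of the graph, as close to $g_0$ as we please. Its turning angles, continued from the middle of each edge, lie in $[\alpha-C,\beta+C]$. These determinations agree at each vertex, as one sees by sliding a pair of points through the vertex and comparing with $g_0$. Extend $g$ to an orientation-preserving smooth embedding of a neighbourhood of the graph, equal to a translation near each vertex.

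In each square, a smooth convex curve near the boundary is the image of a circle under a diffeomorphism preserving the rays from the centre. Such a map has $|\rho|<\pi/2$. Lemma 3 therefore extends $g$ over the square with the required bounds.

If the squares are small enough, $|g-f|$ is less than $\varepsilon$ and small compared with the distance to $\partial f(O)$. So $g:O\to f(O)$ is a proper local diffeomorphism of degree one, and it extends by $f$ to a homeomorphism. Finally, fix beforehand a pair of dyadic points in each component of $O$. For a fine tiling $\theta_g$ is close to $\theta_f$ at these pairs. Sliding pairs along the graph shows that this is the branch we have estimated. ∎

*Proof of Theorem 3.* Let $\tau=(t,y)$ be a horizontal diffeomorphism, linear outside a compact set. For large $M$ the function $h=\int_0^xt\,dx+My^2/2$ has uniformly positive definite Hessian, and

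$$\operatorname{diag}(1,M^{-1})\,\nabla h=\Big(t,\;y+M^{-1}\int_0^xt_y\,dx\Big).$$

As $M\to\infty$ this tends to $\tau$ locally uniformly, and its derivative tends to $D\tau$ uniformly. Vertical maps are treated similarly.

Apply this in turn to the factors $\tau_1,\dots,\tau_k$ in (A), first conjugating each by the diagonal matrix accumulated so far. We obtain $g=\Delta\circ\nabla h_k\circ\cdots\circ\nabla h_1$, with $\Delta$ diagonal. Since each $D\tau_j$ is constant at infinity, $Dg$ can be made uniformly close to $D(\tau_k\cdots\tau_1)$. The discrepancy $\tau_k\cdots\tau_1g^{-1}$ then has $r<\pi$. By Theorem 2, it and the linear maps cost at most $C$ further factors. So $r(f)/\pi+C$ factors suffice.

By Lemmas 4 and 3, a homeomorphism $f$ of finite twist is a locally uniform limit of diffeomorphisms which are linear at infinity and have $r\le\omega(f)+C$. The last assertion holds because $\omega$ is lower semi-continuous under locally uniform convergence. ∎

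**5. Proofs: homeomorphisms.** Theorem 1 rests on the following fact.

PROPOSITION. *For each $K$ there is a $\delta>0$ such that every orientation-preserving homeomorphism with $\omega(f)\le K$ and $\sup|f(z)-z|<\delta$ is a composition of at most $C(K+1)$ triangular maps.*

*Proof of Theorem 1.* By (2.1), (a) and (b) each imply (c), and the lower bound holds. A Legendre map $\nabla h$ is the horizontal map $(h_x,y)$ followed by a vertical map, so (a) implies (b).

Assume (c). Lemma 4 gives a diffeomorphism $g$, uniformly as close to $f$ as we please, with $r(g)\le\omega(f)+C$. By Theorem 2, $g$ is a composition of at most $C(\omega(f)+1)$ Legendre maps. Hence $\omega(fg^{-1})\le C(\omega(f)+1)$, however close $g$ is. Apply the Proposition and Lemma 1 to $fg^{-1}$. ∎

To prove the Proposition we construct functions $u_0=x,\ u_1,\dots,u_N=f^1$ such that consecutive ones are coordinates on the plane. Their level curves are inserted in infinitely many stages. Each curve consists of arcs of two kinds: smooth arcs, and arcs whose images under $f$ are smooth. Changing the kind of an arc costs a bounded angle. The conditions below keep these costs from accumulating.

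Normalize $\theta_f$ to tend to 0 as $|z-w|\to\infty$, so that $|\theta_f|\le K$. Fix an integer $D$, with $10\le D\le C(K+1)$, such that the maps given by Lemma 4 for $f$ and for $f^{-1}$ turn tangent vectors by less than $D-5$. Put

$$N=840D,\qquad A_0(j)=10D-4Dj/N,\qquad A_1(j)=A_0(N-j).$$

Write $f_0=\mathrm{id}$ and $f_1=f$ for the two *charts*. All families at a given stage are locally finite. A change is *small* if it is bounded by a positive continuous function, which may be chosen after everything constructed before it.

*Walls.* A *wall of index $j$* is an embedded line $\gamma(s)$ with $\gamma(s)-e_js$ bounded, where $e_j=i$ for even $j$ and $e_j=1$ for odd $j$. A discrete set of *joints* divides it into open arcs, alternately of *type* 0 and of *type* 1. The image under $f_t$ of an arc of type $t$ must be a smooth regular curve.

Take the continuous argument of $(f_t\gamma(s')-f_t\gamma(s))/e_j$, $s<s'$, which tends to 0 as $s'-s\to\infty$. Its limit as the chord shrinks to a point of an arc of type $t$ is the *angle* $p$ of the wall at that point. A small change of a wall does not affect the angles on an unchanged subarc. Indeed, the branch is fixed by following one chord of that subarc out to infinity.

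A family of walls of indices $1,\dots,N-1$ is *admissible* if it satisfies these conditions.

(W1) Walls of equal index are disjoint. No point lies on three walls, and no joint on two. Two walls have no common subarc, and arcs of the same type meet transversally.

(W2) On an arc of type $t$ and index $j$, $|p|<A_t(j)$. At each joint, $\limsup|p|<3D$.

(W3) If walls of indices $j\ne k$ have angles $p,q$ at a common point, then

$$|p-q|<\tfrac{\pi}{2}|j-k|\quad\text{if their types there agree,}\tag{5.1}$$

$$|p|+|q|+50D<|j-k|\quad\text{if their types there differ.}\tag{5.2}$$

(W4) Walls of index $j\le20D$ are entirely of type 0, with $|p|<\pi j/2$. Walls of index $j\ge N-20D$ are entirely of type 1, with $|p|<\pi(N-j)/2$.

The conditions are symmetric under exchanging the charts and replacing $j$ by $N-j$. By (W2), (5.1) is automatic when $|j-k|\ge20D$, and (5.2) when $|j-k|\ge70D$.

For $j<k$, (5.1) says that the inclinations $p+(j+1)\pi/2$ and $q+(k+1)\pi/2$ of the tangent lines differ by an amount in $(0,(k-j)\pi)$. It is therefore preserved when one orientation-preserving diffeomorphism is applied to both arcs.

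The last sentence of (W1) can always be secured by $C^1$-small perturbations of the arcs in their own charts, away from the joints. This will be understood after each operation. Such perturbations can also make a new wall avoid the old crossing points. For in either chart, these form locally a single point or a nowhere dense subset of a smooth arc.

We need two operations.

*Unwinding.* Take a point of an arc, on no other wall, as origin of the chart of that arc. Let $p$ be the angle there. In a small disc apply $z\mapsto ze^{i\chi(\log|z|)}$ to the wall, where $\chi$ passes slowly and monotonically from $-p$ near the centre to 0 near the rim. The angle at the centre becomes 0. Elsewhere in the disc its modulus exceeds $|p|$ by as little as we please. Admissibility is preserved.

*Changing type.* Suppose we are given a family of subarcs of type 1, whose end points lie on no other wall. Take a small round disc about each end point. Then take $g$ from Lemma 4, very close to $f$ and smooth near these subarcs, and move the subarcs by $g^{-1}f$. They become smooth, and their angles change by less than $D-5$.

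At each end point, follow the two adjacent pieces of the wall towards the disc and stop each where it first meets it. Join the two stopping points by a chord. Give type 0 to the moved arcs and the chords, and round the corners between pieces of type 0. The turn at a corner is less than $\pi$, so the total change of angle is less than $D$. The walls undergo only a small change. Type 0 is changed to type 1 symmetrically.

We now describe one stage. We are given an admissible family, a number $\varepsilon>0$, and an index $m$ with $0\le m<N/2$. We shall add walls of indices $m$ and $m+1$. For each $j$, the family will contain *basic* walls within $1/10$ of the lines $x\in Z+j/N$ ($j$ even) or $y\in Z+j/N$ ($j$ odd).

*Step 1: removing type 1 from the indices up to $140D$.* Consider the points where an arc of type 1 and index at most $140D$ meets an arc of type 1 and index in $(140D,210D]$. About each, take a short subarc of the second wall containing no other crossing, and unwind at its ends. Change the type of these subarcs and of all arcs of type 1 and index at most $140D$, using one $g$.

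Since $A_0(j)\ge A_1(j)+2D$ for $j\le210D$, and the new joints are at unwound points, (W2) is preserved. Two moved arcs still satisfy (5.1). A moved arc meets an unmoved arc only near a former crossing. If the unmoved arc has type 0, then (5.2) held at that crossing, and this implies (5.1) now. If it has type 1, the indices differ by more than $70D$. So the family is still admissible.

*Step 2: a smooth model.* Call a wall *near* if its index is within $20D$ of $m$ or $m+1$, and *far* otherwise. By (5.2), two near walls have the same type wherever they meet.

Close to each joint of a near wall, on the side of type 0, unwind at a point, which we call a *centre*. Prolong the arcs of type 1 of the near walls up to the centres. Choose an open set $O$ with smooth boundary which meets the near walls exactly in these prolonged arcs. We require that $\partial O$ meet the near walls only at the centres, and transversally, and that every wall meet $\partial O$ in a nowhere dense subset of $\partial O$. If there are no such arcs, take $O$ empty. By Step 1 this is the case when $m\le20D$.

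Take $g$ from Lemma 4 for this $O$, and put $c=g^{-1}f$. The homeomorphism $c$ is the identity off $O$. Change the type of all arcs of type 1 on the near walls, using this $g$. The resulting smooth curves are the *model walls*. Replace each near wall by the image of its model under $c^{-1}$, with type 1 in $O$ and type 0 outside $\overline O$. These types are legitimate because $fc^{-1}=g$.

The near walls have been altered only close to their old joints, where they meet no other wall. There the angles are less than $5D$ in modulus. The new joints are the centres, and the angles near them are less than $D$ in modulus. The family remains admissible.

*Step 3: two foliations.* For $k=m,m+1$ we construct a smooth direction field $v_k=e_k\exp(i\hat p_k)$. Put $t(z)=1$ and $p_k=\hat p_k+\theta_g(z;v_k)$ on $O$, and put $t(z)=0$ and $p_k=\hat p_k$ elsewhere. At each point $p_k$ is an increasing function of $\hat p_k$. We require the following.

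(F1) $|\hat p_m-\hat p_{m+1}|<\pi/2$ everywhere, and $|\hat p_k|<1$ near $\partial O$.

(F2) On a model wall of index $j$ and angle $\hat q$, we have $\hat p_k=\hat q$ if $j=k$, and $|\hat p_k-\hat q|<\pi|j-k|/2$ otherwise.

(F3) If $0<k\le20D$, then $|\hat p_k|<\pi k/2$. If $k=0$, then $\hat p_k=0$.

(F4) If $|p_k(z)|\ge D$, then $|p_k(z)|<A_{t(z)}(k)$. In that case, moreover, $|p_k(z)|+|q|+50D<|k-l|$ for every far wall through $c^{-1}(z)$, of index $l$ and angle $q$, whose type there is not $t(z)$.

At each point these conditions are convex in $(\hat p_m,\hat p_{m+1})$. By a partition of unity it is enough to satisfy them locally. Off the model walls take $\hat p_k=0$. At a centre the model angle is 0, and we take $\hat p_k$ small, tangent to the wall where (F2) demands it.

Let $z$ be any other point of a model wall. Let $q_j$ be the angles of the near walls through $c^{-1}(z)$, all of type $t(z)$. If $m\le20D$, add the datum $q_0=0$. By (5.1) and (W4), $j\mapsto q_j$ has a Lipschitz constant $\lambda\in(1,\pi/2)$. Define

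$$p_k(z)=\operatorname{median}\Big\{\max_j\big(q_j-\lambda|k-j|\big),\ \ 0,\ \ \min_j\big(q_j+\lambda|k-j|\big)\Big\}.$$

This is a $\lambda$-Lipschitz extension of the data. So (F1)–(F3) hold at $z$, by the invariance of (5.1). Furthermore, either $p_k(z)=0$, or some near wall through $c^{-1}(z)$ satisfies

$$|p_k(z)|\le|q_j|-|k-j|. \tag{5.3}$$

Since $A_t$ is 1-Lipschitz, (5.3) and (W2) give the first inequality of (F4). The second follows from (5.3), the triangle inequality, and (5.2) for the indices $j$ and $l$. Extend the fields smoothly near $z$, tangent to the wall of index $k$ if one passes through $z$. The strict inequalities persist in a neighbourhood. This completes the construction of the fields.

Each basic model wall of index $m$ meets each one of index $m+1$ exactly once, since all their crossings have the same sign. (For $m=0$ use the lines $x\in Z$, and (W4).) These curves cut the plane into quadrilaterals of bounded diameter. Each field is tangent to two opposite sides of every quadrilateral and transverse to the other two. By the Poincaré–Bendixson theorem its orbits cross from side to side.

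Hence every orbit of $v_k$ is a line at bounded distance from one of direction $e_k$, and an orbit of $v_m$ meets an orbit of $v_{m+1}$ exactly once. The angle of an orbit is $\hat p_k$, because the difference is a continuous multiple of $2\pi$ which vanishes on the basic walls.

Choose a locally finite set of orbits, and adjoin their images under $c^{-1}$ as new walls, of type 1 in $O$ and type 0 outside $\overline O$. No walls of index 0 are added. We put a new wall between each two consecutive old walls of index $k$. We also take enough of them to ensure the following.

(S) *If $|z|,|z'|\le1/\varepsilon$ and $|z-z'|\ge\varepsilon$, then $z$ and $z'$ are strictly separated by two walls of index $m$, or by two of index $m+1$.*

For $m=0$, all vertical lines count here as walls of index 0. By compactness, (S) survives small changes.

We choose the orbits generically, so that the new walls avoid the old joints and cross $\partial O$ transversally at points on no other wall. A small perturbation then gives (W1). Conditions (F1)–(F4) give (W2), (W4), and all of (W3), with one exception. Inequality (5.2) may fail where a new wall, with $|p|<D$, meets a far wall.

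*Step 4: the exceptional crossings.* The exceptional points form a closed set, and each lies on exactly two walls. Cover them by disjoint subarcs of the new walls on which $|p|<D$. These can be chosen to meet other walls only along far arcs of the opposite type, and to have end points on no other wall. Change the type of these subarcs.

Their angles are now less than $2D$ in modulus. Their crossings are with far arcs of the same type, for which (5.1) is automatic. A subarc acquires type 1 only if its index is within $70D$ of that of an old arc of type 1. By Step 1 its index then exceeds $70D$. Since also $k\le N/2$, (W4) is preserved. The family is admissible, and the stage is complete.

For $N/2\le m<N$ we perform the mirror image of this stage, with the charts exchanged.

*The initial family.* Take the lines $x\in Z+j/N$ ($j$ even) and $y\in Z+j/N$ ($j$ odd), for $0<j<N$, all of type 0. They satisfy every condition except the second half of (W4). Apply the mirror image of Step 1, with the identity as the smooth approximation to $f^{-1}$. No unwinding is needed. The configuration is periodic, so this approximation is close enough if $\delta$ is small in terms of $N$. The walls of index at least $N-140D$ become inverse images of straight lines under $f$, with angle 0. After the usual small perturbation, we have an admissible family, whose members are the basic walls.

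*Passage to the limit.* Perform infinitely many stages, with $\varepsilon\to0$ and with every $m\in\{0,\dots,N-1\}$ occurring infinitely often. At each stage the old walls change as little as we please. We can therefore arrange that each wall converges to an embedded line, that limits of equal index are disjoint, that the basic walls move by less than $1/10$ in all, and that every instance of (S) persists.

The limit walls of index $j$ form a countable, densely ordered set. Label them in order by the dyadic rationals, the basic walls receiving the corresponding integers. Let $u_j(z)$ be the supremum of the labels of the walls lying to the left of $z$ ($j$ even) or below $z$ ($j$ odd). As in Urysohn's lemma, $u_j$ is continuous. It differs from $x$ or from $y$ by a bounded amount. Put $u_{-1}=y$, $u_0=x$, $u_N=f^1$, $u_{N+1}=f^2$.

Let $\Psi_m$ be the map with components $u_m$ and $u_{m+1}$, the one of even index being placed first. For $0\le m<N$ it is injective by (S). It has bounded displacement, so by invariance of domain it is a homeomorphism of the plane. Also $\Psi_{-1}=\mathrm{id}$ and $\Psi_N=f$. Each $\Psi_m\Psi_{m-1}^{-1}$ preserves one coordinate and has bounded displacement, and so is triangular. Thus $f$ is a composition of $N+1$ triangular maps. This proves the Proposition. ∎

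**6. Counterexample.** Let

$$f(z)=ze^{i\log|z|}\quad(0<|z|\le1),\qquad f(z)=z\quad\text{otherwise}.$$

This homeomorphism is bi-Lipschitz, preserves area, and has compact support. But $\theta_f(z,0)=\log|z|$ is unbounded, so $f$ is not a finite composition of Legendre maps. The same holds for the real-analytic diffeomorphism $ze^{i|z|^2}$. On the other hand, the shear $(x+\varphi(y),y)$ is a composition of at most $C$ Legendre maps for every continuous $\varphi$, even a nowhere differentiable one.

We have not determined whether the upper bound in Theorem 1 can always be improved to $\omega(f)/\pi+C$.
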